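# Exponential Stability of the Mean-Field Equilibrium in Car-Sharing Systems with Reservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the car-sharing model of Fricker and Bourdais, stations have a finite capacity $K$ and a user books a parking space at her destination when she takes a car. The mean-field limit is known to have a unique equilibrium point. We prove that this point is locally exponentially stable for every capacity, traffic $\lambda/\mu$ and number $s\in(0,K)$ of cars per station. We prove that it is globally exponentially stable, for every such $s$, in two cases: for all capacities if $\lambda\le\mu$, and for all capacities above a threshold depending only on $\lambda/\mu$ otherwise. In these two cases the stationary empirical measure of $N$ stations converges to the equilibrium point, and we bound the error. Finally, when cars can also be booked, we prove that the equilibrium is unique for every mean reservation time.

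## I. Introduction

### A. Context

A station-based car-sharing system fails its users when their origin is empty or their destination is full. To choose the fleet size, an operator needs the long-run proportion of such stations. The mean-field method computes it at the equilibrium point of an ordinary differential equation (ODE). Uniqueness of this point does not justify the computation, since the point could be unstable or surrounded by periodic orbits. This paper studies its stability when parking spaces are reserved.

### B. Related works

For bike-sharing, where nothing is reserved, Fricker and Gast [5] obtain convergence to equilibrium from a Lyapunov function. Lyapunov functions made of a relative entropy and a correction term are studied by Tibi [6] and by Budhiraja et al. [7]. We start from the same idea.

The model with reservation is due to Fricker and Bourdais [1]; see also [2]. Their main theorem is the existence and uniqueness of the equilibrium point. They leave open the convergence of the ODE and that of the invariant measures. Bourdais, Fricker and Mohamed [3] extend uniqueness to the case where the car is also reserved. They assume that the mean reservation time is small enough, and expect this assumption to be unnecessary.

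The closest work is by Fayolle and Fricker [4]. For $K=\infty$, they prove convergence to equilibrium, with an exponential rate for a class of initial states. For finite $K$, their Theorem 4.2 announces convergence for all parameters, with no rate in its statement. The authors specify that they only sketch arguments for it. Their proof for $K=\infty$ uses the Poisson nature of the flow of returned cars, which blocking destroys. None of our proofs relies on this announcement.

### C. Outline of the paper

Throughout, $0<s<K$. Section II recalls the model. Section III collects properties of product-form measures and computes the derivative of the entropy. Because of reservation, this derivative contains a term of no fixed sign, and the main work is to control it.

Section IV proves local exponential stability for all parameters (Theorem 1). Section V proves global exponential stability when $\lambda\le\mu$ or $K\ge K_0(\lambda/\mu)$ (Theorem 2). Under the same condition, Section VI bounds the mean-field error uniformly in time (Theorem 3). Section VII removes the assumption on the reservation time in [3] (Theorem 4). Section VIII concludes, and three technical proofs are given in the appendices.

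For $\lambda>\mu$, we do not prove global convergence for the finitely many capacities below $K_0(\lambda/\mu)$.

## II. Stochastic Model

### A. Main Notations

| Symbol | Meaning |
|---|---|
| $N$, $M_N$ | Numbers of stations and cars, with $s_N=M_N/N\to s$. |
| $K\ge1$ | Capacity of a station. |
| $\rho=\lambda/\mu$ | Traffic. Except in Section VII, the time unit is such that $\mu=1$. |
| $V,R,F$ | Numbers of cars, reserved spaces and free spaces in a station. |
| $\chi_n$ | The set of $(V,R,F)\in\mathbb N^3$ with sum $n$. The unit vectors are $e_V,e_R,e_F$. |
| $y(f)$ | Integral of $f$ under the measure $y$. |
| $f_i$ | For $f$ on $\chi_K$ and $i\in\{V,R,F\}$, the function $z\mapsto f(z+e_i)$ on $\chi_{K-1}$. |

### B. Model description

Each station receives a Poisson flow of users with rate $\lambda$, and each user draws a destination uniformly. She is served if her station has a car and her destination has a free space, and is lost otherwise. When she is served, the car leaves and the space becomes reserved. The car fills this space after an exponential time with mean $1/\mu$. Let $Y^N(t)\in\mathcal P(\chi_K)$ be the empirical measure of the station states.

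### C. Dynamical System

For $y\in\mathcal P(\chi_K)$, put
$$a=y(V>0),\qquad b=y(F>0),\qquad r=y(R).$$
The mean-field ODE of [1] is
$$\dot y=yL_y.\tag{1}$$
Here the generator $L_y$ has three jumps for each $z\in\chi_{K-1}$:

- $z+e_V\to z+e_F$ at rate $\rho b$;
- $z+e_F\to z+e_R$ at rate $\rho a$;
- $z+e_R\to z+e_V$ at rate $R(z)+1$.

The total fluxes of the three types are $\rho ab$, $\rho ab$ and $r$. Hence $\dot r=\rho ab-r$, and the flow $\varphi_t$ of (1) preserves
$$\mathcal Y=\{y\in\mathcal P(\chi_K):\ y(V+R)=s\}.$$

An equilibrium point $\bar y\in\mathcal Y$ is *globally exponentially stable* if there are $C,c>0$, depending on $\rho,K,s$, such that
$$\|\varphi_t(y)-\bar y\|\le Ce^{-ct}\|y-\bar y\|\qquad\text{for all }t\ge0,\ y\in\mathcal Y.$$
It is *locally exponentially stable* if this holds on a neighbourhood of $\bar y$ in $\mathcal Y$.

## III. Steady-State Behavior

### A. Product-Form Measures

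For arbitrary $a,b,r>0$, define probability measures on $\chi_n$ by
$$\pi_n(k,l,m)=\frac1{Z_n}\,a^k\,\frac{r^l}{l!}\,b^m,$$
and let $\Theta(a,b,r)=Z_K/Z_{K-1}$. For $z\in\chi_{K-1}$,
$$\frac{\pi_K(z+e_V)}a=\frac{\pi_K(z+e_F)}b=\frac{(R(z)+1)\,\pi_K(z+e_R)}r=\frac{\pi_{K-1}(z)}\Theta.\tag{2}$$
Under these measures, the law of $V+R$ is proportional to a truncation of the sequence
$$p_n=\sum_{k+l=n}(a/b)^k\frac{(r/b)^l}{l!}.$$
This sequence is log-concave, as a convolution of log-concave sequences. Put $P_n=p_0+\dots+p_n$ and $g_n=P_n/p_n$.

**Property 1.** *There are positive functions $c_V,c_R,c_F$ on $\chi_{K-1}$, with sum $1$, such that for every $f$,*
$$\pi_K(f)=\sum_i\pi_{K-1}(c_if_i).\tag{3}$$

*Proof.* By log-concavity, $g_n=\sum_{j\le n}p_{n-j}/p_n$ is strictly increasing. Draw $n\le K-1$ with probability $p_n/P_{K-1}$, and add one to it with probability $g_n/g_K$. The resulting mass at $n<K$ is
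$$\frac{p_n-P_n/g_K+P_{n-1}/g_K}{P_{K-1}}=\frac{p_n}{P_K}.$$
So this operation sends the law of $V+R$ under $\pi_{K-1}$ to its law under $\pi_K$.

Given $V+R=n$, the law of $R$ is proportional to the log-concave sequence $(r/a)^l/l!$, $l\le n$. The same construction therefore gives $\beta(z)\in(0,1)$ with the following property. Adding a reservation with probability $\beta$, and a car otherwise, sends the conditional law of $(V,R)$ at level $n$ to the one at level $n+1$. With $n=V+R$, take
$$c_F=1-g_n/g_K,\qquad c_R=\beta g_n/g_K,\qquad c_V=(1-\beta)g_n/g_K.\qquad\blacksquare$$

It follows that $a\,\partial_a\log\Theta=\pi_K(V)-\pi_{K-1}(V)=\pi_{K-1}(c_V)>0$. In the same way, $\partial_b\Theta>0$ and $\partial_r\Theta>0$.

Next, put $\sigma_n=\sum_{j\le n}jp_j/P_n$ and introduce the Stein kernel
$$\tau(n)=\frac1{p_n}\sum_{j\le n}(\sigma_K-j)p_j=g_n(\sigma_K-\sigma_n).$$
It is positive for $n<K$, and $\tau(K)=0$. We also write $\tau$ for the function $\tau(V+R)$ on $\chi_{K-1}$. Summation by parts and the definition of $\beta$ give
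$$\operatorname{Cov}_{\pi_K}(f,V+R)=\frac{P_{K-1}}{P_K}\,\pi_{K-1}\big(\tau\,[(1-\beta)f_V+\beta f_R-f_F]\big).\tag{4}$$

**Property 2.** $\pi_{K-1}(\tau^2)\le4\,\pi_{K-1}(\tau)^2$.

*Proof.* See Appendix A. $\blacksquare$

### B. The Equilibrium Point

The next property recovers the uniqueness theorem of [1], in the parametrization needed below.

**Property 3.** *For $\theta\in(0,1)$, there is a unique $a_\theta\in(0,1)$ such that $\Theta(a_\theta,\theta,r_\theta)=1$, where $r_\theta=\rho a_\theta\theta$. The map $\theta\mapsto a_\theta$ is a smooth decreasing involution of $(0,1)$. If $\pi^\theta$ is the corresponding measure $\pi_K$, then $\pi^\theta(F)$ increases strictly from $0$ to $K$. The only equilibrium point $\bar y$ of (1) in $\mathcal Y$ is the measure $\pi^\theta$ with $\pi^\theta(F)=K-s$.*

*Proof.* The function $a\mapsto\Theta(a,\theta,\rho a\theta)$ is increasing and tends to $\theta$ as $a\to0$. It exceeds $1$ at $a=1$, because $a/\Theta=\pi_K(V>0)<1$. This defines $a_\theta$, which is smooth and decreasing by the implicit function theorem. The map is an involution because $\Theta$ is symmetric in $a$ and $b$.

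The measure $\pi^\theta$ is proportional to $(a_\theta/\theta)^k(\rho a_\theta)^l/l!$, and both parameters decrease with $\theta$. By (4), $V$ and $R$ have positive covariance with $V+R$. So $\pi^\theta(V+R)$ decreases strictly, and its limits are $K$ and $0$.

Let $y\in\mathcal Y$ be an equilibrium. Then $b>0$ since $s<K$, and $a>0$ since otherwise $r=\rho ab=0$ and $s=0$. So $L_y$ is irreducible. By (2), its invariant measure is $\pi_K$ with parameters $(a,b,\rho ab)$. This measure reproduces the values $a$ and $b$ exactly when $\Theta=1$. $\blacksquare$

### C. Entropy Balance

Let $y\in\mathcal Y$ have positive coordinates. Define three probability measures on $\chi_{K-1}$ by
$$u(z)=\frac{y(z+e_V)}a,\qquad v(z)=\frac{y(z+e_F)}b,\qquad w(z)=\frac{(R(z)+1)\,y(z+e_R)}r.$$
Let $D_1,D_2,D_3$ be the relative entropies $D(u\|v)$, $D(v\|w)$, $D(w\|u)$, and let $T_1,T_2,T_3$ be the corresponding total variation distances. Put
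$$X=\frac{\rho ab}r,\qquad d=T_2+T_3,\qquad\mathcal D=X(D_1+D_2)+D_3,\qquad\mathcal E=(X-1)\log X.$$
The three jumps attached to $z$ carry the fluxes $rXu(z)$, $rXv(z)$ and $rw(z)$. Thus $(X,d)=(1,0)$ only if $y=\bar y$. Moreover, with $u^0=u(F=0)$ and $v^0=v(F=0)$,
$$\dot r=r(X-1),\qquad\dot b=rX(u^0-v^0).\tag{5}$$

**Property 4.** *The entropy $S(y)=\sum_xy(x)\log\big(R(x)!\,y(x)\big)$ satisfies*
$$\dot S=-r\mathcal D+\dot r\log(r/a).\tag{6}$$
*For any $\theta$, and any functions $c_i$ satisfying (3) for $\pi^\theta$,*
$$1=\frac a{a_\theta}u(c_V)+\frac b\theta v(c_F)+\frac r{r_\theta}w(c_R).\tag{7}$$

*Proof.* Summing over the jumps,
$$\dot S=rX\sum_zu\log\frac{bv}{au}+rX\sum_zv\log\frac{rw}{bv}+r\sum_zw\log\frac{au}{rw},$$
which is (6). For (7), apply (3) to $f=y/\pi^\theta$ and use (2). $\blacksquare$

We use two standard bounds. Pinsker's inequality $D_j\ge2T_j^2$ and the Cauchy–Schwarz inequality give
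$$\mathcal D\ge XD_1+\frac{2X}{1+X}d^2\ge\min(X,1)(2T_1^2+d^2).\tag{8}$$
Relative entropy dominates the squared Hellinger distance. So, for $0\le\phi\le1$,
$$\big|\sqrt{u(\phi)}-\sqrt{v(\phi)}\big|\le\sqrt{D_1},\qquad\big|\sqrt{u(\phi)}-\sqrt{w(\phi)}\big|\le\sqrt{D_3}.\tag{9}$$

## IV. Local Stability of the Equilibrium Point

**Theorem 1.** *For all $K\ge1$, $\rho>0$ and $s\in(0,K)$, every eigenvalue of the linearization of (1) at $\bar y$, on the tangent space of $\mathcal Y$, has negative real part. In particular, $\bar y$ is locally exponentially stable.*

The proof has three steps. We expand the entropy balance, use the conservation of cars to bound one linear form by the dissipation, and then build a quadratic Lyapunov function.

*Proof.* Let $(\bar a,\bar b,\bar r)$ be the parameters of $\bar y=\pi_K$. Write tangent vectors as $\bar yf$, where $\bar y(f)=\bar y\big(f\cdot(V+R)\big)=0$. With variances taken under $\pi_{K-1}$, put
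$$\alpha_i=\pi_{K-1}(f_i),\qquad x=\alpha_V+\alpha_F-\alpha_R,$$
$$Q=\tfrac12\big[\operatorname{Var}(f_V-f_F)+\operatorname{Var}(f_F-f_R)+\operatorname{Var}(f_R-f_V)\big].$$

*Step 1.* Take $y=\bar y(1+\varepsilon f)$. By (2), $a/\bar a=1+\varepsilon\alpha_V$ and $u/\pi_{K-1}=1+\varepsilon(f_V-\alpha_V)+O(\varepsilon^2)$, and similarly for $(b,v)$ and $(r,w)$. Hence $X=1+\varepsilon x+O(\varepsilon^2)$ and $\mathcal D=\varepsilon^2Q+O(\varepsilon^3)$.

On $\mathcal Y$, the relative entropy $D(y\|\bar y)$ equals $S-r\log(\bar r/\bar a)$ up to a constant. The terms of order $\varepsilon^2$ in (6), together with (5), show that along the linearized equation
$$\frac d{dt}\frac{\bar y(f^2)}{2\bar r}=-Q+x(\alpha_R-\alpha_V),\qquad\dot\alpha_R=x.\tag{10}$$

*Step 2.* Put $\phi_F=\tau/\pi_{K-1}(\tau)$, $\phi_V=-(1-\beta)\phi_F$ and $\phi_R=-\beta\phi_F$. These functions have sum zero. Their means are $1$, $-q$ and $-(1-q)$, for some $q\in(0,1)$. By (4), $\sum_i\pi_{K-1}(\phi_if_i)=0$. So, with $\hat f=\frac13\sum_if_i$,
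$$\zeta:=\alpha_F-q\alpha_V-(1-q)\alpha_R=-\sum_i\operatorname{Cov}(\phi_i,f_i-\hat f).$$
We have $\sum_i\operatorname{Var}(f_i-\hat f)=2Q/3$. Since $\phi_V^2+\phi_R^2\le\phi_F^2$, Property 2 gives
$$\sum_i\operatorname{Var}\phi_i\le8-1-q^2-(1-q)^2\le6+2q.$$
By the Cauchy–Schwarz inequality,
$$\zeta^2\le4(1+q/3)\,Q.\tag{11}$$

*Step 3.* Define
$$W(f)=\frac{\bar y(f^2)}{2\bar r}-\frac{\alpha_R^2}{2(1+q)}.$$
By (2) and (3), $\bar y(R(R-1))=\bar r\,\pi_{K-1}(R)\le\bar r^2$, so $\operatorname{Var}_{\bar y}R\le\bar r$. As $\bar r\alpha_R=\operatorname{Cov}_{\bar y}(f,R)$, we get $\alpha_R^2\le\bar y(f^2)/\bar r$. Thus $W$ is positive definite.

Since $x-\zeta=(1+q)\alpha_V-q\alpha_R$, equations (10) and (11) yield
$$\dot W=-Q-\frac{x(x-\zeta)}{1+q}\le-\frac{2qQ/3+(x-\zeta/2)^2}{1+q}.$$
Suppose that $\dot W=0$. Then $Q=\zeta=x=0$, so $(\alpha_V,\alpha_F,\alpha_R)$ is a multiple of $(q,1,1+q)$. Also, $f_i-\alpha_i$ does not depend on $i$, so (3) gives $0=\bar y(f)=\sum_i\pi_{K-1}(c_i)\alpha_i$. Hence all the $\alpha_i$ vanish and $f_V=f_R=f_F$. This makes $f$ constant, and therefore zero.

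So $\dot W$ is negative definite, and Lyapunov's theorem concludes the proof. $\blacksquare$

## V. Convergence to the Equilibrium Point

**Theorem 2.** *For each $\rho>0$ there is an integer $K_0(\rho)$ such that $\bar y$ is globally exponentially stable for all $K\ge K_0(\rho)$ and all $s\in(0,K)$. For $\rho\le1$, one can take $K_0(\rho)=1$.*

We first reduce the problem to finding a Lyapunov function on the attractor, and construct a candidate. It works directly for $\rho\le1$. For $\rho>1$, it works as soon as few stations are nearly full. Nearly saturated systems need a second function.

### A. Reduction to the Attractor

Let $\mathcal A=\bigcap_{t\ge0}\varphi_t(\mathcal Y)$. This set is compact, and each of its points lies on a solution defined on $\mathbb R$ and contained in $\mathcal A$.

Along such a solution, $r\le\rho$ because $\dot r\le\rho-r$. Also $b\ge(K-s)/K>0$. Finally $a>0$: at a zero of $a$ we would have $\dot a=r=s>0$, which is impossible at a minimum. So $L_{y(t)}$ is irreducible at all times, and the points of $\mathcal A$ have positive coordinates.

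It is enough to find a continuous function $\Lambda$ on $\mathcal A$ which decreases strictly along every solution in $\mathcal A$ other than $\bar y$. Indeed, following solutions backward and forward shows that $\Lambda$ can reach its maximum and its minimum only at $\bar y$. Hence $\mathcal A=\{\bar y\}$. The decreasing compact sets $\varphi_t(\mathcal Y)$ then lie in the neighbourhood given by Theorem 1 after a fixed time. The flow is Lipschitz up to that time, so global exponential stability follows.

### B. A Corrected Entropy

By Property 3, $\theta\mapsto a_\theta/\theta$ is a diffeomorphism from $(0,1)$ onto $(0,\infty)$. Define $\theta=\theta(b,r)$ by $\rho a_\theta/\theta=r/b^2$, and put $B=b/\theta$. Then $r/r_\theta=B^2$ and $a/a_\theta=XB$, so (7) becomes
$$1/B=Xu(c_V)+v(c_F)+Bw(c_R).\tag{12}$$
Set
$$\Lambda_1=S-r\log(\rho\theta)+\rho b^2\int_b^\theta\frac{a_t}{t^2}\,dt+\rho\int_0^ba_t\,dt.$$
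The partial derivative of this expression in $\theta$ is $-r/\theta+\rho b^2a_\theta/\theta^2=0$. Therefore (5) and (6) give
$$\frac{\dot\Lambda_1}r=-\mathcal D+(X-1)\log\frac BX+X\Gamma\,(u^0-v^0),\qquad\Gamma=2\rho b\int_b^\theta\frac{a_t}{t^2}\,dt.\tag{13}$$
The coefficient $\Gamma$ has the sign of $1-B$. In the integral we have $a_t\le1$, and $a_t\le a_\theta\le1/(XB)$ when $B\ge1$. Hence $|\Gamma|\le2\rho\gamma$, where
$$\gamma=\frac{1-1/B}X\ \text{ if }B\ge1,\qquad\gamma=1-B\ \text{ if }B<1.$$

**Property 5.** *Assume that $K=1$ or $\rho^2\le K(K-1)$.*

*(i) Let $\eta\ge0$, with $\eta\le1$ if $B\ge1$. If $y\ne\bar y$, then*
$$(X-1)\log\frac BX+2X\gamma\eta<2X\eta^2+\frac{2X}{1+X}d^2.$$

*(ii) There is $C_1>0$, depending only on $\rho$, such that $\dot\Lambda_1/r\le C_1\mathcal D-\mathcal E/2$.*

*Proof.* See Appendix B. $\blacksquare$

**Property 6.** *Let $\rho,\varepsilon>0$ and $\delta\in(0,1)$. If $K$ is large enough, depending only on these three numbers, and $s\le(1-\delta)K$, then $y(F\le1)\le\varepsilon$ for all $y\in\mathcal A$.*

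*Proof.* See Appendix C. $\blacksquare$

### C. Proof of Theorem 2

**Case 1: $\rho\le1$.** The last term of (13) is at most $2X\gamma T_1$. Property 5(i) with $\eta=T_1$, together with (8), gives $\dot\Lambda_1<0$ for $y\ne\bar y$.

From now on, $\rho>1$ and $K(K-1)\ge\rho^2$. The number $\delta=\delta(\rho)$ will be fixed in Case 3.

**Case 2: $s\le(1-\delta)K$.** Apply Property 6 with $\varepsilon=1/(16\rho^2)$. For $K$ large, on $\mathcal A$, both $1-b$ and $v^0=y(F=1)/b$ are at most $y(F\le1)\le\varepsilon$.

If $B\ge1$, take $\eta=\rho(v^0-u^0)^+\le1$. Since $\Gamma\le0$, we have $\Gamma(u^0-v^0)\le2\gamma\eta$. By (9), $\eta\le2\rho\sqrt{v^0D_1}$.

If $B<1$, take $\eta=2\rho\sqrt{v^0D_1}$. By (9), $|u^0-v^0|\le2\sqrt{v^0D_1}+D_1$. As $\gamma\le1-b\le\varepsilon$, we get $\Gamma(u^0-v^0)\le2\gamma\eta+D_1/2$.

In both situations $2\eta^2\le D_1/2$. Then (13), Property 5(i) and (8) give $\dot\Lambda_1<0$ on $\mathcal A\setminus\{\bar y\}$.

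**Case 3: $s>(1-\delta)K$.** Here $C$ denotes constants depending only on $\rho$. We take $\delta$ small in terms of these constants, and $K\ge1/\delta$. On $\mathcal A$, we have $y(R+F)\le\rho+\delta K$, so $1-a\le C\delta$.

Let $\theta_*$ be the fixed point of $\theta\mapsto a_\theta$, and let $r_*=\rho\theta_*^2$. For $\theta\le\theta_*$, apply the construction of Property 1 to $\pi^\theta$ with the roles of $V$ and $F$ exchanged. The weights become
$$\tilde p_n=(\theta/a_\theta)^n\sum_{l\le n}\frac{(\rho a_\theta)^l}{l!},$$
and the sum increases with $n$ within $[1,e^\rho]$. So the corresponding $\tilde g_n$ lies between $e^{-\rho}$ and $1$ times $\sum_{j\le n}(a_\theta/\theta)^j$. Since $a_\theta\ge\theta$, this gives
$$c_F+c_R=\frac{\tilde g_{R+F}}{\tilde g_K}\le e^\rho\,\frac{R+F+1}{K+1},\qquad1-a_\theta=\frac1{\tilde g_K}\le\frac{e^\rho}{K+1}.\tag{14}$$
In particular, $u(c_F+c_R)\le C\delta$ and $r_*\ge\rho(1-C/K)$.

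Let $\vartheta=\vartheta(r)\le\theta_*$ be the smallest solution of $r_\vartheta=\min(r,r_*)$. It is nondecreasing in $r$. Put $A=a/a_\vartheta$ and $G=r/r_\vartheta$, so that $b/\vartheta=XG/A$. We have $|\log A|\le C\delta$ and $0\le G-1\le C/K$. We claim that
$$|\log A|\le C\sqrt\delta\,\min(1,\Delta),\qquad\text{where }\Delta=\sqrt{D_1}+\sqrt{D_3}+|X-1|.\tag{15}$$

Only the case $\Delta\le\sqrt\delta$ needs a proof. Equation (7) reads
$$(1-A)\,u(c_V)=\Big(\frac{XG}A-1\Big)v(c_F)+(G-1)\,w(c_R)+(v-u)(c_F)+(w-u)(c_R).$$
By (9), $v(c_F)$ and $w(c_R)$ are at most $C\delta$, and the last two terms are at most $C\sqrt\delta\,\Delta$ in absolute value. Also $u(c_V)\ge1-C\delta$ and
$$|XG/A-1|\le C\big(|X-1|+|G-1|+|A-1|\big).$$
Hence $|A-1|\le C\sqrt\delta\,(\Delta+G-1)$. This proves (15) if $r\le r_*$, since then $G=1$.

If $r>r_*$, then $1-ab=1-Xr/\rho\le|X-1|+C/K$. For every $j\ge0$,
$$y(F=j)\le1-a+a\,u(F\ge j)-b\,v(F\ge j)\le2(1-ab)+T_1\le2\Delta+C/K.$$
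By Markov's inequality, $y(F\le2\delta K)\ge1/2$, and this event involves at most $3\delta K$ values of $j$. So $1/(6\delta K)\le2\Delta+C/K$. For small $\delta$ this forces $1/K\le\Delta$. Thus $G-1\le C\Delta$, and (15) follows.

Now define
$$\Lambda_0=S-\int_1^r\log\big(t/a_{\vartheta(t)}\big)\,dt.$$
This function is locally Lipschitz along solutions. By (6), almost everywhere,
$$\dot\Lambda_0/r=-\mathcal D-(X-1)\log A.$$
Separating the cases $|\log X|\ge1$ and $|\log X|<1$ shows that $|X-1|\min(1,\Delta)\le C(\mathcal D+\mathcal E)$. By (15) and Property 5(ii), the function $\Lambda=\Lambda_1+(C_1+1)\Lambda_0$ satisfies
$$\dot\Lambda/r\le-\mathcal D-\mathcal E/2+C\sqrt\delta\,(\mathcal D+\mathcal E)\le-(\mathcal D+\mathcal E)/4,$$
once $\delta=\delta(\rho)$ is small enough. The right-hand side is negative for $y\neq\bar y$.

All the lower bounds imposed on $K$ depend only on $\rho$. Theorem 2 is proved. $\blacksquare$

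## VI. System Performance with $N$ Stations

The next result follows by comparing generators. This way of using exponential stability is known; see Ying [9] and Cohen and Huffman [10].

**Theorem 3.** *Assume that $\rho\le1$ or $K\ge K_0(\rho)$, and let $s\in(0,K)$. There are $C,c>0$, depending on $\rho,K,s$, such that for all $N$, all initial states and all $t\ge0$,*
$$\mathbb E\|Y^N(t)-\bar y\|^2\le C\big(e^{-ct}+1/N+|s_N-s|^2\big).$$
*In the stationary regime, the bound holds without the term $e^{-ct}$.*

*Proof.* By Theorem 2, there is $T$ such that $\|\varphi_T(y)-\bar y\|\le\frac12\|y-\bar y\|$ on $\mathcal Y$. Any $y\in\mathcal P(\chi_K)$ with $y(V+R)=s_N$ is within $C|s_N-s|$ of $\mathcal Y$: mix it with the Dirac mass at an empty or a full station. So, for such $y$,
$$\|\varphi_T(y)-\bar y\|^2\le\tfrac12\|y-\bar y\|^2+C|s_N-s|^2.$$

With the Euclidean norm, the function $U(y)=\int_0^T\|\varphi_t(y)-\bar y\|^2dt$ is smooth on $\mathcal P(\chi_K)$. By Grönwall's lemma, it lies between two positive multiples of $\|y-\bar y\|^2$. Its derivative along (1) is
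$$\|\varphi_T(y)-\bar y\|^2-\|y-\bar y\|^2\le-cU(y)+C|s_N-s|^2.$$

The process $Y^N$ makes jumps of size $O(1/N)$ at total rate $O(N)$. Its drift is $yL_y+O(1/N)$, where the error comes from users whose destination is their origin. By Taylor's formula,
$$\frac d{dt}\mathbb EU(Y^N(t))\le-c\,\mathbb EU(Y^N(t))+C\big(1/N+|s_N-s|^2\big).$$
Integrating gives the first bound. Starting from the invariant measure and letting $t\to\infty$ gives the second. $\blacksquare$

Under the assumptions of Theorem 3, the stationary proportion of empty or full stations is therefore the quantity $P_b$ studied in [1], up to an error $O(N^{-1/2}+|s_N-s|)$ in $L^2$.

## VII. Extension to Double Reservation

Suppose now that a user books a car and a space together, and takes the car after an exponential time with mean $1/\nu$. In the mean-field limit [1], [3], each parking space goes through five states, in this cyclic order:

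1. free;
2. reserved by a waiting user;
3. reserved by a driving user;
4. holding an available car;
5. holding a reserved car.

Let $F,R^r,R,V,V^r$ count these states in a station. The five transitions have rates $\lambda a\mathbf 1_{F>0}$, $\nu R^r$, $\mu R$, $\lambda b\mathbf 1_{V>0}$ and $\nu V^r$, where $a=y(V>0)$ and $b=y(F>0)$. The number of cars per station is $s=y(R+V+V^r)$.

**Theorem 4.** *For all $\lambda,\mu,\nu>0$, $K\ge1$ and $s\in(0,K)$, this model has exactly one equilibrium point with $s$ cars per station.*

*Proof.* At equilibrium, $\lambda ab=\nu y(R^r)=\mu y(R)=\nu y(V^r)$. If $ab=0$, this forces $s\in\{0,K\}$. So $ab>0$, and $y$ is the invariant measure of an irreducible cyclic network. It is proportional to
$$a^Vb^F\,\frac{(\lambda ab/\nu)^{R^r}}{R^r!}\,\frac{(\lambda ab/\mu)^R}{R!}\,\frac{(\lambda ab/\nu)^{V^r}}{V^r!}.$$
As in [1], put $\tilde R=R^r+R+V^r$ and $\tilde\rho=\lambda(1/\mu+2/\nu)$. Then $(V,\tilde R,F)$ has law $\pi_K$ with parameters $(a,b,\tilde\rho ab)$. So the equilibria correspond exactly to the measures $\pi^\theta$ of Property 3, with traffic $\tilde\rho$.

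Let $\kappa=(1/\mu+1/\nu)/(1/\mu+2/\nu)\in(0,1)$ and $m(\theta)=\pi^\theta(F)$. Exchanging $V$ and $F$ sends $\pi^\theta$ to $\pi^{a_\theta}$, so $\pi^\theta(V)=m(a_\theta)$. Therefore
$$s=\pi^\theta(V)+\kappa\,\pi^\theta(\tilde R)=\kappa\big(K-m(\theta)\big)+(1-\kappa)\,m(a_\theta).$$
By Property 3, the right-hand side is continuous and decreases strictly from $K$ to $0$. $\blacksquare$

## VIII. Conclusion and Future Work

With reservation of parking spaces, the equilibrium point is always locally exponentially stable. If $\lambda\le\mu$ or $K\ge K_0(\lambda/\mu)$, it also attracts all trajectories exponentially fast and describes the stationary regime of large systems.

We have not estimated $K_0$, and our Lyapunov functions do not cover the case $\lambda>\mu$, $K<K_0(\lambda/\mu)$. There it would be enough to know that each trajectory converges to $\bar y$, as announced in [4]. Theorem 1 and compactness would then give global exponential stability, and hence the bounds of Theorem 3. Stability under double reservation also remains to be studied.

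## Appendices

### A. Proof of Property 2

For log-concave densities, the analogous bound holds with constant $2$; see Chen and Klartag [8]. We give a discrete version of that argument in dimension one. It combines an integration by parts with a weighted Poincaré inequality of the type found in [11].

Let $\omega_n=p_n/P_{K-1}$ and $\Delta_n=\tau(n+1)-\tau(n)$, for $0\le n\le K-1$. Terms with index $-1$ are zero.

*Step 1.* The definition of $\tau$ gives $p_n(\tau(n)+n-\sigma_K)=p_{n-1}\tau(n-1)$. Using this at $n$ and $n+1$, and then log-concavity,
$$p_n(1+\Delta_n)-p_{n-1}\Delta_{n-1}=\Big(\frac{p_n^2}{p_{n+1}}-p_{n-1}\Big)\tau(n)\ge0.$$
Multiply by $\tau(n)^2$ and sum over $n\le K-1$. Since $\tau(K)=0$,
$$\sum_{n\le K-1}\omega_n\big(\tau(n)+\tau(n+1)\big)\Delta_n^2\le\omega(\tau^2).\tag{16}$$

*Step 2.* By the Cauchy–Schwarz inequality,
$$\operatorname{Var}_\omega\tau=\sum_{i<j}\omega_i\omega_j\big(\tau(j)-\tau(i)\big)^2\le\sum_{n\le K-2}\Delta_n^2\sum_{i\le n<j}\omega_i\omega_j(j-i).$$
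The inner sum equals $\sum_{i\le n}\omega_i(\sigma_{K-1}-i)$, which is at most $\omega_n\tau(n)$. So
$$\operatorname{Var}_\omega\tau\le\sum_{n\le K-2}\omega_n\tau(n)\Delta_n^2.\tag{17}$$

*Step 3.* We show that $\tau(n)\le3\tau(n+1)$ for $n\le K-2$. Put
$$h_n=\sigma_{n+1}-\sigma_n=\frac{n+1-\sigma_n}{g_{n+1}}.$$
The coupling in the proof of Property 1 gives $0<h_n<1$. So $n+1-\sigma_n$ increases, that is, $g_{n+1}h_n\le g_{n+2}h_{n+1}$.

The sequence $(P_n)$ is log-concave, since $P_n/P_{n+1}=1-1/g_{n+1}$ increases. The sequence
$$n!\,p_n=\int_0^\infty\Big(\frac{at+r}b\Big)^ne^{-t}\,dt$$
is log-convex, so $p_{n+1}^2\le2p_np_{n+2}$. These two facts give $g_ng_{n+2}\le2g_{n+1}^2$. Therefore $g_nh_n\le2g_{n+1}h_{n+1}\le2\tau(n+1)$, and
$$\tau(n)=g_nh_n+g_n(\sigma_K-\sigma_{n+1})\le3\tau(n+1).$$

Thus $\tau(n)\le\frac34\big(\tau(n)+\tau(n+1)\big)$ in (17). With (16), we obtain $\operatorname{Var}_\omega\tau\le\frac34\omega(\tau^2)$, which is the claim. $\blacksquare$

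### B. Proof of Property 5

Put $\Sigma=u(c_V)+v(c_F)+w(c_R)$. Since $\Sigma-1=(u-w)(c_V)+(v-w)(c_F)$, we have $|\Sigma-1|\le d$. Put also
$$x=|X-1|,\qquad t=1-1/B,\qquad\Phi=(X-1)\log\frac BX+\frac{X\gamma^2}2.$$
As $2\gamma\eta-2\eta^2\le\gamma^2/2$, assertion (i) holds whenever $\Phi<2Xd^2/(1+X)$. Recall that $2X/(1+X)\ge\min(X,1)$, and that $(X,d)\ne(1,0)$ when $y\ne\bar y$.

*Case $B\ge1$, $X\ge1$.* By (12), $1/B\ge\Sigma$, so $X\gamma=t\le d$.

We first check that $B\le2$. If $K=1$, then $d=0$ and $B=1$. If $\rho^2\le K(K-1)$, then $\pi^\theta(1,K-2,1)\ge\pi^\theta(0,K,0)$. Hence
$$a_\theta+\theta-1=\pi^\theta(V>0,F>0)-\pi^\theta(V=F=0)\ge0,$$
and $2\ge a+b\ge B(a_\theta+\theta)\ge B$.

Suppose $X\ge B$. Then $\Phi\le d^2/2$, which suffices if $d>0$. If $d=0$, then $B=1<X$ and $\Phi<0$.

Suppose $X<B$, and write $X-1=\xi(B-1)$ with $0\le\xi<1$. We use $\log(B/X)\le(B-X)/X$ and $B^2\le1+3(B-1)$, and then $\xi(1-\xi)\le\min\big(\frac14,\frac\xi2+\frac1{16}\big)$:
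$$X\Phi\le t^2\Big[\tfrac12+\xi(1-\xi)\big(1+3(B-1)\big)\Big]\le t^2\Big[\tfrac{15}{16}+\tfrac32(X-1)\Big]<\frac{2X^2}{1+X}d^2.$$
The last step compares the convex function $2X^2/(1+X)$ with its tangent at $X=1$.

*Case $B\ge1$, $X<1$.* By (12), $1/B\ge X\Sigma$, so $X\gamma=t\le x+Xd$. Let $t_1=\min(t,x)$. Then $\log B\ge t_1$ and $2t\eta\le2t_1\eta+X\eta^2+Xd^2$. It is therefore enough to prove
$$t_1(2\eta-x)-X\eta^2<x\log(1/X).$$
This is clear if $2\eta\le x$. Otherwise the left-hand side is at most $2x\eta-x^2-X\eta^2$.

If $x\le1/2$, this expression is at most $x^3/X\le x^2<x\log(1/X)$. If $x>1/2$, it increases with $\eta\in[0,1]$, so it is at most
$$x-X^2\le x(2-3X)<x(2-eX)\le x\log(1/X).$$
The first of these inequalities is equivalent to $(2X-1)^2\ge0$.

*Case $B<1$, $X\le1$.* By (12), $1/B\le\Sigma\le1+d$, so $0<\gamma\le Bd$. The term $(1-X)\log(X/B)$ is nonpositive if $X\le B$. Otherwise it is at most
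$$\frac{(1-X)(X-B)}B\le\frac{\gamma^2}{4B}\le\frac{Xd^2}4.$$
Hence $\Phi\le\frac34Xd^2$, with $d>0$.

*Case $B<1$, $X>1$.* By (12), $1/B\le x+\Sigma\le X+d$, so $X\gamma\le x+d$. Since $x\log(X/B)>x^2/X$,
$$\Phi<-\frac{x^2}X+\frac{(x+d)^2}{2X}\le d^2.$$
This completes the proof of (i).

In all four cases we have obtained $X\gamma\le x+\min(X,1)\,d$. We also have $(X-1)\log B\le2xd$. Indeed, $\log B\le tB\le2d$ in the first case, $\log(1/B)\le d$ in the third, and the left-hand side is nonpositive in the other two. So (13) gives
$$\dot\Lambda_1/r\le-\mathcal E+2x(d+\rho T_1)+2\rho\min(X,1)\,dT_1.$$
By (8), the last term is at most $C\mathcal D$. If $|\log X|\ge4(2+\rho)$, the middle term is at most $\mathcal E/2$, since $d\le2$ and $T_1\le1$. Otherwise $x^2\le C\mathcal E$ and $d^2+T_1^2\le C\mathcal D$, and Young's inequality bounds the middle term by $\mathcal E/2+C\mathcal D$. All these constants depend only on $\rho$, which proves (ii). $\blacksquare$

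### C. Proof of Property 6

Let $(y(t))_{t\in\mathbb R}$ be a solution in $\mathcal A$ with $y(0)=y$. Note that $b(t)\ge\delta$. On any bounded time interval, $y(t)$ is the law of one station driven by exponential trip times and by two independent Poisson processes. The first, $\mathcal N^-$, has intensity $\rho a(t)$ and requests a free space. The second, $\mathcal N^+$, has intensity $\rho b(t)$ and requests a car.

*Step 1: the net drift is at most of diffusive order.* Fix $T\ge1/\rho$. For $-T\le t\le0$, put $\xi(t)=(\mathcal N^--\mathcal N^+)([-T,t])$, and let $\xi^*=\max_t\xi(t)$. Let $n$ be the total number of requests in $[-T,0]$, and $L$ the number of refused requests for a space. Since $a-b\le a(1-b)$,
$$\mathbb E\xi(t)\le\int_{-T}^0\rho a(1-b)=\mathbb EL.$$
Doob's inequality then gives $\mathbb E\xi^*\le\mathbb EL+2\sqrt{2\rho T}$.

Let $\mathcal B_T=\{F(-T)\le n+1,\ V(-T)<n\}$. On this event $R(-T)+2n\ge K$, so $\mathbb P(\mathcal B_T)\le\rho(1+4T)/K$. Outside $\mathcal B_T$, either $F$ stays above $1$ on $[-T,0]$, or all requests for a car are served. In the latter case, $F$ is the walk $F(-T)-\xi$ reflected at $0$. So, outside $\mathcal B_T$,
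$$L\le(\xi^*-F(-T))^+,\qquad\text{and}\qquad F(0)\le1\ \Longrightarrow\ \xi(0)\ge-1.$$
By convexity in $F(-T)\in[0,K]$,
$$L\le\big(1-F(-T)/K\big)\xi^*+(n-K)^++n\mathbf 1_{\mathcal B_T}.$$
The variable $\xi^*$ is independent of $F(-T)$, and $n$ is Poisson with mean at most $2\rho T$. Hence $\mathbb EL\le(1-\delta)\mathbb E\xi^*+o(1)$ as $K\to\infty$, uniformly in $s$ and in the solution. For $K$ large in terms of $\rho$ and $T$, it follows that
$$\mathbb E\xi(0)\le\mathbb EL\le3\sqrt{\rho T}/\delta.$$

The variance of $\xi(0)$ lies in $[\delta\rho T,2\rho T]$. Let $\Xi_T$ be $\xi(0)$ centered and scaled to unit variance. We have shown that, outside $\mathcal B_T$, the event $F(0)\le1$ implies $\Xi_T\ge-4\delta^{-3/2}$.

*Step 2: many time scales.* Apply Step 1 to a single station process with $T=M,M^2,\dots,M^J$. Up to a centered error of variance $O(1/M)$, the variable $\Xi_{M^j}$ is the normalized increment of $\mathcal N^--\mathcal N^+$ on $[-M^j,-M^{j-1})$. These increments are independent. Each is a difference of independent Poisson variables, with variance at least $\delta\rho(M^j-M^{j-1})$.

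So, as $M\to\infty$, the vector $(\Xi_{M^j})_{j\le J}$ converges in law to a standard Gaussian vector, uniformly over the admissible intensities. The probability that all its coordinates are at least $-4\delta^{-3/2}$ tends to $p^J$, where $p<1$ depends only on $\delta$.

Choose $J$ with $p^J<\varepsilon/2$, and then $M$ so that this probability is at most $\varepsilon/2$. Finally, take $K$ so large that Step 1 applies at all $J$ scales and $\sum_j\mathbb P(\mathcal B_{M^j})\le\varepsilon/2$. Then $y(F\le1)\le\varepsilon$. $\blacksquare$
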